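# LOOK-AHEAD BIAS OF THE PENALTY FUNCTION METHOD IN PARTIALLY LINEAR AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong, Gao and Tong (2007) select the regressors and the bandwidth of a partially linear model by penalizing a leave-one-out residual sum of squares. When the linear regressors are lagged responses, a deleted response re-enters its own fit through later observations. We ask how much pure noise the criterion can then appear to explain. We consider a Gaussian kernel, a fixed list of lags, a bounded regression function, and independent sub-Gaussian errors that are independent of the nonparametric regressors. The answer is three quarters. No design or bandwidth gives more, and a time trend approaches this value as the list of lags grows. We also construct a stationary model that satisfies the assumptions of the published consistency theorem, but in which the method fails for every penalty of order $o(T)$ once bandwidths of order $o(1/T)$ are searched. For tight designs, an identifiable model and a sufficiently large penalty, consistency is restored if the smallest window holds a growing number of observations, or if the regressors are stationary and have no ties in time.

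*Key words and phrases:* Cross-validation, ladder height, model selection, partially linear autoregression, Szegő's theorem.

## 1. Introduction

Leave-one-out cross-validation is a standard means of choosing regressors in nonparametric time series models (Cheng and Tong (1992) and Yao and Tong (1994)). For partially linear models, Gao and Tong (2004) developed a leave-more-out version. Dong, Gao and Tong (2007), hereafter DGT, obtained a full-sample method by combining leave-one-out smoothing with the penalty of Zheng and Loh (1995, 1997). DGT allow lagged responses as linear regressors, and they require of the bandwidth range only that it contain the optimal order. Their theory rests on the premise that no candidate has a residual sum of squares below $\sum_t e_t^2-o_P(T)$, where the $e_t$ are the errors and $T$ is the sample size.

Cross-validation is known to fail when the errors are correlated (Altman (1990), Hart (1991) and Chu and Marron (1991)). With uncorrelated errors the known results are mostly reassuring: see Bergmeir, Hyndman and Koo (2018) for autoregressions, and Benhenni, Girard and Louhichi (2020) for trends. Trouble arises when the two are fitted together. Suppose that $Y_t=e_t$ is white noise, and that each observation is smoothed by averaging its two neighbours in time. Without lags, the residual variance is $3\sigma^2/2$. With the irrelevant regressor $Y_{t-1}$ and the coefficient $-2/3$, the residual is
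$$-\tfrac12e_{t+1}+\tfrac23e_t+\tfrac16e_{t-1}-\tfrac13e_{t-2},$$
which has variance $5\sigma^2/6$. The deleted $Y_t$ has returned as the regressor of observation $t+1$.

The mechanism has antecedents. Whittle (1954) showed that least squares is inconsistent for two-sided autoregressions, and Nickell (1981) found a related bias in dynamic panels. Mikusheva and Sølvsten (2024) show that feedback together with many autocorrelated controls biases the least squares variance estimate downward. Li (2026) bounds the leakage of a general validation scheme by a mixing coefficient, a bound that is uninformative when adjacent records share a response. None of these works determines how low a leave-one-out criterion can fall, or what it then selects.

We study these questions in the model
$$Y_t=\sum_{j=1}^p\beta_jY_{t-j}+\phi(X_t)+e_t,\qquad X_t\in\mathbb R^q, \tag{1.1}$$
where $p$ and $q$ are fixed, $\phi$ is bounded, and the errors are independent, sub-Gaussian and independent of $\{X_t\}$. Our main result is that the residual mean square is asymptotically at least $\sigma^2/4$ for every design and bandwidth, and that this constant is sharp. We then give conditions under which the selection is consistent. For a time trend, we show that our condition on the bandwidth range cannot be weakened. Finally, we give a counterexample to Theorem 2.1 of DGT as stated. The tools are classical: Szegő's theorem, the fluctuation theory of Spitzer (1956), and the cone argument of Stone (1977). To our knowledge the results obtained with them here are new. Section 2 states the results, Section 3 works out three examples, and the appendix contains the proofs.

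## 2. Asymptotic Behaviour of the Penalty Function Method

We begin with notation. Put $A_p=\{1,\dots,p\}$, $D_q=\{1,\dots,q\}$ and $A_*=\{j:\beta_j\ne0\}$. A candidate consists of a set $A\subset A_p$ and a nonempty set $D\subset D_q$, and $X_{tD}$ is the corresponding subvector of $X_t$. For $\theta\in\mathbb R^p$, let $a_\theta(z)=1-\sum_j\theta_jz^j$, and let $b=a_\beta$. The lag operator is $L$. We observe $Y_{1-p},\dots,Y_T$ and $X_1,\dots,X_T$.

**Assumption 2.1.** (i) The polynomial $b$ has no zero in $|z|\le1$, and $\{Y_t\}$ is the causal solution of (1.1).

(ii) The $e_t$ are independent, identically distributed and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

(iii) The function $\phi$ is bounded, and $\mathcal X=\{X_t:t\in\mathbb Z\}$ is independent of $\{e_t\}$. The $X_t$ may be random or fixed, and may depend on $T$.

As in the simulations of DGT, we use the Gaussian kernel. The $T\times T$ matrix $W=W_{D,h}$ has $W_{tt}=0$ and
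$$W_{ts}=\frac{\exp(-\|X_{tD}-X_{sD}\|^2/2h^2)}{\sum_{l\ne t}\exp(-\|X_{tD}-X_{lD}\|^2/2h^2)},\qquad s\ne t .$$
Let $R=I-W$, $Z(\theta)=(a_\theta(L)Y_t)_{t=1}^T$ and $S(\theta,W)=\|RZ(\theta)\|^2$. The residual sum of squares of DGT is
$$RSS(A,D;h)=\min\{S(\theta,W_{D,h}):\theta_j=0\text{ for }j\notin A\},$$
and their selection rule is
$$(\hat A,\hat D,\hat h)=\arg\min_{A,\,D,\,h\in H_{TD}}\{RSS(A,D;h)+\Lambda_T(A,D)\hat\sigma^2\}. \tag{2.1}$$

Here $H_{TD}=[h_{TD},1]$, with nonrandom $h_{TD}>0$. A penalty is called *admissible* if $\Lambda_T\ge0$ and $\Lambda_T(A,D)=o(T)$ for every candidate. The estimate $\hat\sigma^2=RSS(A_p,D_q;h)/(T-p)$ is computed at one bandwidth in $H_{TD_q}$, possibly data-dependent, and is then held fixed. Our negative results also hold if it varies with the $h$ in (2.1).

For a function $g$ on the unit circle, write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(e^{i\omega})\,d\omega$. For $g\ge 0$, set
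$$G(g)=\exp\langle\log g\rangle,\qquad Q(a,g)=\langle|a/b|^2g\rangle .$$
An *averaging matrix* is a nonnegative $T\times T$ matrix with zero diagonal and unit row sums. For such a matrix, with entries outside $\{1,\dots,T\}^2$ read as zero, define
$$g_W(z)=\frac1T\sum_t\Big|1-\sum_sW_{ts}z^{s-t}\Big|^2,\qquad w_k=\frac1T\sum_tW_{t,t+k},\qquad \nu=\frac1T\|W\|_F^2 .$$

The *lag profile* $w=(w_k)$ is a probability distribution on the nonzero integers. For any such distribution, let $\hat w(z)=\sum_kw_kz^k$. Let $J_n$ be the random walk that starts at zero and has step distribution $w$, and put
$$\zeta(w)=P(J_1<0,\dots,J_{n-1}<0,\ J_n=0\text{ for some }n\ge2).$$
Part (i) of the next proposition is classical. We include a short proof.

**Proposition 2.1.** *(i) We have $G(|1-\hat w|^2)=(1-\zeta(w))^2$ and $\zeta(w)\le1/2$. Moreover, $\zeta(w)>0$ if and only if $w$ gives weight to both signs, and $\zeta(w)=1/2$ if $w$ is uniform on $\{-k,k\}$.*

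*(ii) Under Assumption 2.1(i), every averaging matrix satisfies*
$$\inf_aQ(a,g_W)=G(g_W)\ge(1-\zeta(w))^2\ge\tfrac14 ,$$
*where the infimum is over real polynomials of all degrees with $a(0)=1$.*

Let $\mu(\theta)=E[Z(\theta)\mid\mathcal X]$ and $\Phi=\mu(\beta)=(\phi(X_t))_{t=1}^T$. Our first theorem places no condition on the distribution of $\mathcal X$ or on $h_{TD}$.

**Theorem 2.1.** *Under Assumption 2.1, uniformly in $\theta\in\mathbb R^p$, $D$ and $h\in H_{TD}$,*
$$S(\theta,W)=\big\{T\sigma^2Q(a_\theta,g_W)+\|R\mu(\theta)\|^2\big\}\big\{1+O_P(T^{-1/2}\log^{3/2}T)\big\}. \tag{2.2}$$
*Consequently, uniformly in $A$, $D$ and $h\in H_{TD}$,*
$$T^{-1}RSS(A,D;h)\ \ge\ \sigma^2(1-\zeta(w))^2-o_P(1)\ \ge\ \sigma^2/4-o_P(1).$$

**Remark 2.1.** (i) A one-sided smoother, as in Hart (1994), has $\zeta=0$ and hence $Q\ge1$. By Proposition 2.1(i) and Szegő's theorem, these are the only nonnegative shift-invariant weights for which $Q\ge1$ however many lags are fitted.

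(ii) Deleting a fixed number $l$ of further neighbours on each side does not raise the floor, because equal weights at $\pm(l+1)$ again give $\zeta=1/2$.

(iii) For shift-invariant weights, $(1-\zeta)^{-2}$ is the Jacobian factor of Whittle (1954). Criterion (2.1) omits it.

We next give conditions that remove the effect. Call $D$ *separated* if at least one of the following holds:

(a) $Th_{TD}^{|D|}\to\infty$;

(b) for each $k\ge1$, $\ \lim_{r\downarrow0}\limsup_{T}T^{-1}\sum_{t\le T-k}P(\|X_{t+k,D}-X_{tD}\|\le r)=0$.

Condition (b) does not involve the bandwidth. It holds for every stationary process without ties in time, that is, with $P(X_{t+k,D}=X_{tD})=0$ for all $k\ge1$. Define the usual sum of squared bias and variance terms,
$$\rho_T(D)=\min_{h\in H_{TD}}\{\|R\Phi\|^2+\|W\|_F^2\}.$$

**Assumption 2.2.** The family $\{X_t:1\le t\le T,\ T\ge1\}$ is tight, and every $D$ is separated.

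**Assumption 2.3.** (i) The function $\phi$ depends only on the coordinates in a nonempty set $D_*$. For some $c>0$, $P(\rho_T(D)\ge cT)\to1$ whenever $D\not\supset D_*$.

(ii) There is a positive sequence $\lambda_T=o(T)$ with $\{\rho_T(D_*)+\log^3T\}/\lambda_T\to_P0$, such that $\Lambda_T(A,D)-\Lambda_T(A_*,D_*)\ge\lambda_T$ for every candidate that strictly contains $(A_*,D_*)$.

Part (i) is an identifiability condition on $\phi$ and the design, and it holds trivially when $q=1$.

**Theorem 2.2.** *Under Assumptions 2.1–2.3, with an admissible penalty, $P(\hat A=A_*,\hat D=D_*)\to1$. The selected smoother satisfies $\|R\Phi\|^2+\|W\|_F^2=O_P(\rho_T(D_*)+\log^3T)$.*

A time trend shows that neither the constant $1/4$ nor condition (a) can be improved. When $q=1$, we write $h_T$ for $h_{TD}$ and suppress $D$. For $0<\tau<\infty$, let $w^\tau_k\propto\exp(-k^2/2\tau^2)$ for $k\ne0$, and let $w^0$ be uniform on $\{-1,1\}$. Put $g_\tau=|1-\hat w^\tau|^2$, $g_\infty=1$ and
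$$Q_A(\tau)=\min\{Q(a_\theta,g_\tau):\theta_j=0\text{ for }j\notin A\}.$$

**Theorem 2.3.** *Suppose that Assumption 2.1 holds, $q=1$, $X_t=t/T$, $\phi$ is Lipschitz, and $Th_T\to\tau_0\in[0,\infty]$.*

*(i) Let $\tau_0<\infty$, and put $Q_A^*=\min_{\tau_0\le\tau\le\infty}Q_A(\tau)$. For every admissible penalty,*
$$T^{-1}RSS(\hat A;\hat h)\to_P\sigma^2Q^*_{A_p},$$
*and $T\hat h=O_P(1)$ if $Q^*_{A_p}<1$. With $b$ held fixed,*
$$Q^*_{A_p}\downarrow\inf_{\tau_0\le\tau<\infty}(1-\zeta(w^\tau))^2<1\qquad\text{as }p\to\infty,$$
*and this limit equals $1/4$ when $\tau_0=0$. For each $k$ there is a $p_0$ such that, for every fixed $p\ge p_0$, the set $\hat A$ contains a lag larger than $k$ with probability tending to one.*

*(ii) Let $\tau_0=\infty$ and $h_T\le T^{-1/3}$. With the penalty $(|A|+|D|)T^{1/2}$ used by DGT, $P(\hat A=A_*)\to1$ for every $p$.*

The failure also occurs for stationary data. Divide time into spells whose lengths are independent and equal to 5 or 6 with equal probability, and take the stationary version of this process. Let $X_t$ be constant within spells, with independent uniform values on $[0,1]$. This resembles a weekly regressor in daily data. Consider
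$$Y_t=0.01\,Y_{t-1}+\alpha\cos(2\pi X_t)+e_t, \tag{2.3}$$
where the $e_t$ are independent, uniform on $[-1,1]$, and independent of $\mathcal X$.

**Theorem 2.4.** *There exist $\alpha>0$ and $p_0$ with the following property. For every fixed $p\ge p_0$, model (2.3), after a change of scale in $Y$, satisfies Assumptions 2.1–2.3 and A.1–A.5 of DGT. Yet if $Th_T\to0$, then for every admissible penalty,*
$$P(\hat A\subset\{1\})\to0\qquad\text{and}\qquad T\hat h=O_P(1).$$

**Remark 2.2.** (i) The range in Theorem 2.4 contains $T^{-1/5}$, as DGT require. Both conclusions of their Theorem 2.1 therefore fail without a further condition. The step that breaks down is the uniformity in $h$ asserted in their Lemma A.1. The range used in their simulations satisfies (a).

(ii) Our theorems do not cover growing $p$, or nonparametric regressors that depend on past errors. We do not claim that the penalty in Assumption 2.3 is the smallest possible. The constant $1/4$ is sharp over all designs, and we do not know the best constant over stationary designs alone.

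## 3. Some Examples

All figures in this section come from exact calculations.

**Example 3.1.** Take the trend of Theorem 2.3 with $\tau_0=0$, and suppose that there are $m=p-\deg b$ spare lags. Here $g_0=|1-z|^4/4$. Choose $a=ba_0$, with $a_0(0)=1$ and $\deg a_0\le m$. Then $Q(a,g_0)=\|c\|^2/4$, where $c=(c_0,\dots,c_{m+2})$ is the coefficient vector of $a_0(z)(1-z)^2$.

The only constraints on $c$ are $c_0=1$ and $\sum c_k=\sum kc_k=0$. Hence $\min\|c\|^2=1/(1-H)$, where $H=(4n-2)/\{n(n+1)\}$ is the leverage of an end point in a straight-line fit to $n=m+3$ equally spaced points. Whatever the true autoregression, this gives
$$Q^*_{A_p}\le\frac{(m+3)(m+4)}{4(m+1)(m+2)} .$$

Table 3.1. Upper bounds on the limit of the selected $RSS/(T\sigma^2)$.

| Spare lags $m$ | 1 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Bound (rounded) | 0.833 | 0.625 | 0.525 | 0.429 | 0.345 | 0.250 |

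Thus one spare lag is enough to force $T\hat h=O_P(1)$.

**Example 3.2.** The method can also discard the relevant nonparametric regressor. Suppose that Assumption 2.1 holds with $q=2$, that the $X_{t1}$ are independent and uniform on $[0,1]$, and that $X_{t2}=t/T$. Let $\phi$ be a nonconstant function of the first coordinate, with $\sup|\phi|\le\sigma/10$. Assume that $p>\deg b$ and $Th_{T\{2\}}\to0$.

Any $D$ containing 1 satisfies (b), so its $RSS/T$ is at least $\sigma^2-o_P(1)$ by Lemma A.4. For $D=\{2\}$, take $h=h_{T\{2\}}$ and $a(z)=b(z)(1+2z/3)$. By (A.6), $Q(a,g_W)\to5/6$. Also $\|R\mu\|^2/T\le4(5/3)^2\sup\phi^2\le\sigma^2/9$. Since $5/6+1/9<1$, Theorem 2.1 gives $P(\hat D=\{2\})\to1$ for every admissible penalty.

**Example 3.3.** No spare lag is needed if the series is persistent. In Theorem 2.3, take $p=1$, $0<\beta_1<1$ and $\tau_0<\infty$. Write
$$x=w_1^{\tau_0},\qquad v=\sum_k(w_k^{\tau_0})^2\in[2x^2,x],\qquad F_k=\sum_{j\ge k}w_j^{\tau_0}.$$
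Log-concavity of the weights gives $F_k\le(1-2x)^{k-1}/2$. Therefore
$$V:=\big\langle g_{\tau_0}/|1-z|^2\big\rangle=2\sum_{k\ge1}F_k^2\le\frac1{8x(1-x)} .$$
On the unit circle, $|1-\theta z|^2=(1-\theta)^2+\theta|1-z|^2$, and in particular $|b|^2\ge\beta_1|1-z|^2$. Hence
$$\beta_1Q_{\{1\}}(\tau_0)\le\min_\theta\{(1-\theta)^2V+\theta(1+v)\}=1+v-\frac{(1+v)^2}{4V}\le1-\frac{3x}4 .$$
The last step uses $(1-x)(1+v)^2\ge1-x+2x^2\ge7/8$ for $x\le1/2$.

It follows that $T\hat h=O_P(1)$ whenever $\beta_1>1-3x/4$. For instance, if $\beta_1=0.97$, restricting the search to $Th\ge10$ does not prevent the collapse of the bandwidth.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $T$, $h$, $\theta$ or the realized design. Put $\varepsilon=(e_t)_{t=1}^T$, $\delta=\theta-\beta$ and $\ell=\log^{3/2}T$. We use the facts that $0\le g_W\le4$ and $\langle g_W\rangle=1+\nu$.

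Two published results are needed.

*Szegő's theorem* (Grenander and Szegő (1958)). If $g\ge0$ is integrable and $g(\bar z)=g(z)$, then $\inf_a\langle|a|^2g\rangle=G(g)$, where the infimum is over real polynomials with $a(0)=1$.

*The Hanson–Wright inequality* (Rudelson and Vershynin (2013)). If $\xi$ has independent centred coordinates with bounded sub-Gaussian norms, then
$$P(|\xi^\top M\xi-E\xi^\top M\xi|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\ x/\|M\|_{op})\}.$$

**Proof of Proposition 2.1.** (i) For $0<r<1$, expanding the logarithm gives
$$\langle\log|1-r\hat w|\rangle=-\sum_{n\ge1}r^nP(J_n=0)/n .$$
Call a path with $J_1,\dots,J_{n-1}<0=J_n$ an excursion of length $n$. Let $\zeta_r=\sum_nr^nP(\text{excursion of length }n)$.

Suppose that $J_n=0$ and that the maximum of $J_1,\dots,J_n$ is attained exactly $k$ times. This event is invariant under cyclic shifts of the steps. Exactly $k$ of the $n$ shifts give a nonpositive path, and such a path consists of $k$ consecutive excursions. The event therefore has $n/k$ times the probability of $k$ consecutive excursions of total length $n$. Summing over $n$ and $k$,
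$$\sum_nr^nP(J_n=0)/n=\sum_k\zeta_r^k/k=-\log(1-\zeta_r). \tag{A.1}$$

Now let $r\uparrow1$. For $|x|\le1$ we have $r|1-x|^2\le|1-rx|^2\le4$. The first inequality gives $\langle\log|1-\hat w|\rangle\le\log(1-\zeta)$. The second, with Fatou's lemma, gives the reverse inequality.

The left side of (A.1) is unchanged when the walk is reflected, so $\zeta$ is also the probability of an initial positive excursion. The two events are disjoint, and hence $\zeta\le1/2$. An excursion requires steps of both signs. Conversely, if $w_{-j}w_k>0$ with $j,k\ge1$, then $k$ steps of size $-j$ followed by $j$ steps of size $k$ form an excursion. The symmetric walk with steps $\pm k$ is recurrent and cannot jump over zero, so it has $\zeta=1/2$.

(ii) Since $\langle\log|b|\rangle=0$, the equality is Szegő's theorem applied to $g_W/|b|^2$. The Cauchy–Schwarz inequality over $t$ gives $g_W\ge|1-\hat w|^2$, and (i) completes the proof. ∎

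We record a consequence. Factor $a_\theta(z)=\prod_{i=1}^p(1-\alpha_iz)$. Then
$$1+\|\theta\|_1\le\prod_i(1+|\alpha_i|)\le2^p\prod_i\max(1,|\alpha_i|)=2^p\exp\langle\log|a_\theta|\rangle .$$
By Jensen's inequality, whenever $G(g)\ge1/4$,
$$Q(a_\theta,g)\ge4^{-p-1}(1+\|\theta\|_1)^2 . \tag{A.2}$$

**Lemma A.1.** *For every design and every $D$, the following hold.*

*(i) $\|W_{D,h}\|_{op}^2\le C\log T$ for all $h>0$.*

*(ii) There is a set of at most $T^7$ bandwidths in $H_{TD}$ such that every $W_{D,h}$, $h\in H_{TD}$, is within $2T^{-3}$ in Frobenius norm of the matrix at one of them.*

**Proof.** (i) Cover $\mathbb R^{|D|}$ by finitely many cones, within each of which all angles are at most $\pi/3$. Fix $s$ and a cone. List the $t\ne s$ for which $X_{tD}-X_{sD}$ lies in the cone as $t_1,t_2,\dots$, in order of distance from $X_{sD}$. For $i<j$, the angle condition gives
$$\|X_{t_jD}-X_{t_iD}\|\le\|X_{t_jD}-X_{sD}\|.$$
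Row $t_j$ thus has at least $j$ entries no smaller than $W_{t_js}$, so that $W_{t_js}\le1/j$. All column sums are therefore at most $C\log T$. Finally, $\|W\|_{op}^2$ is at most the largest row sum times the largest column sum.

(ii) Let $F_{tj}(h)$ be the total weight in row $t$ of the $j$ nearest other points, with ties broken by index. It is continuous and nonincreasing in $h$. To see this, divide the numerator and denominator of $F_{tj}/(1-F_{tj})$ by the kernel value of the $j$th nearest point.

The sum $\sum_{t,j}F_{tj}$ is then monotone with values in $[0,T^2]$. Divide $H_{TD}$ into at most $T^6+1$ intervals, on each of which this sum varies by at most $T^{-4}$. On such an interval, each entry of $W$ varies by at most $2T^{-4}$. ∎

**Lemma A.2.** *Under Assumption 2.1,*
$$E[S(\theta,W)\mid\mathcal X]=T\sigma^2Q(a_\theta,g_W)+\|R\mu(\theta)\|^2. \tag{A.3}$$
*With probability tending to one, for all $\theta$, $D$ and $h\in H_{TD}$,*
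$$\big|S-E[S\mid\mathcal X]-(\|\varepsilon\|^2-T\sigma^2)\big|\le C\ell\big\{1+\|W\|_F+\|R\Phi\|+\sqrt T(\|\delta\|+\|\delta\|^2)\big\}. \tag{A.4}$$

**Proof.** Condition on $\mathcal X$. The entries of $Z(\theta)-\mu(\theta)$ form the stationary process $(a_\theta/b)(L)e_t$. Applying its spectral representation to each row of $R$ gives (A.3).

Let $\xi=(e_t)_{t\le T}$ and $Y^{(j)}=(Y_{t-j})_{t=1}^T$. We can write $\varepsilon=\Psi_0\xi$ and $Y^{(j)}=m^{(j)}+\Psi_j\xi$. Here $\|\Psi_j\|_{op}\le C$, and $m^{(j)}$ is nonrandom with entries bounded by $C$. Since
$$Z(\theta)=\Phi+\varepsilon-\sum_j\delta_jY^{(j)},$$
the quantity inside the absolute value in (A.4) is a quadratic polynomial in $\delta$.

For fixed $M$ and $u$, the Hanson–Wright inequality and the sub-Gaussian tail bound give
$$|\xi^\top M\xi-E\xi^\top M\xi|\le C\|M\|_F\log T,\qquad|u^\top\xi|\le C\|u\|\sqrt{\log T},$$
outside an event of probability at most $T^{-8}$. These bounds extend by truncation to the infinite vector $\xi$ in the forms below.

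The constant term of the polynomial is the centred version of $\varepsilon^\top(R^\top R-I)\varepsilon+2\Phi^\top R^\top R\varepsilon$. We have
$$\|R^\top R-I\|_F\le(2+\|W\|_{op})\|W\|_F,\qquad\|R^\top R\Phi\|\le\|R\|_{op}\|R\Phi\|.$$
By Lemma A.1(i), this term is at most $C\ell(\|W\|_F+\|R\Phi\|)$ in absolute value.

Each other coefficient is a finite sum of centred quadratic forms with matrices $\Psi_i^\top R^\top R\Psi_j$, and of linear forms with vectors $\Psi_i^\top R^\top Rm$, where $m$ is $\Phi$ or some $m^{(j)}$. Because $\|R\|_F\le\sqrt{2T}$ and $\|Rm\|\le C\sqrt T$, all these matrices and vectors have Frobenius norm at most $C\sqrt{T\log T}$. These coefficients are thus at most $C\ell\sqrt T$ in absolute value.

A union bound proves (A.4) on the finite sets of Lemma A.1(ii). Passing to any other $h$ changes $R^\top R$ by at most $CT^{-3}\sqrt{\log T}$ in operator norm. The vectors $\varepsilon$, $\Phi$ and $Y^{(j)}$ have conditional mean squared norms at most $CT$, and squared norms at most $T^2$ with probability tending to one. So each coefficient changes by $o(1)$, as do $\|W\|_F$ and $\|R\Phi\|$. This proves (A.4). ∎

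**Proof of Theorem 2.1.** We have $\|W\|_F\le\sqrt T$, $\|R\Phi\|\le C\sqrt T$ and $\|\varepsilon\|^2-T\sigma^2=O_P(\sqrt T)$. Hence (A.4) gives, uniformly,
$$|S-E[S\mid\mathcal X]|\le O_P(\ell\sqrt T)(1+\|\theta\|_1)^2 .$$
Dividing by (A.3) and using (A.2) proves (2.2). The lower bounds follow from Proposition 2.1(ii). ∎

Taking $\theta=\beta$ for an upper bound, we also obtain $\sigma^2/5\le\hat\sigma^2\le C$ with probability tending to one, uniformly in the bandwidth used. Every admissible penalty therefore contributes $o_P(T)$ to (2.1).

**Lemma A.3.** *If the $X_t$ are tight and $D$ is separated, then $\sup_{h\in H_{TD}}w_k/\sqrt\nu\to_P0$ for each $k\ne0$.*

**Proof.** Consider the $t$ with $1\le t,\,t+k\le T$. Put
$$r_t=\max(h_{TD},\|X_{t+k,D}-X_{tD}\|),$$
and let $n_t\ge1$ be the number of $s\ne t$ with $\|X_{sD}-X_{tD}\|\le r_t$. Each such $s$ has $W_{ts}\ge\exp(-1/2)W_{t,t+k}$ for all $h\ge h_{TD}$. Therefore $W_{t,t+k}^2\le3n_t^{-1}\sum_sW_{ts}^2$, and the Cauchy–Schwarz inequality gives
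$$w_k^2/\nu\le3T^{-1}\sum_tn_t^{-1}.$$
The right side does not depend on $h$.

For $0<r\le1$, divide $[-M,M]^{|D|}$ into at most $C_Mr^{-|D|}$ cubes of diameter at most $r$. If $r_t\ge r$ and $X_{tD}$ lies in a cube holding $N$ sample points, then $n_t\ge\max(1,N-1)\ge N/2$. Such $t$ contribute at most 2 per cube to $\sum_t n_t^{-1}$. Thus
$$\frac1T\sum_t\frac1{n_t}\le\frac{2C_M}{Tr^{|D|}}+\frac{\#\{t:X_{tD}\notin[-M,M]^{|D|}\}}T+\frac{\#\{t:r_t<r\}}T .$$
Take expectations. Under (a), choose $r=h_{TD}$, so that the last term vanishes. Under (b), let $T\to\infty$ and then $r\downarrow0$. In both cases, finish by letting $M\to\infty$. ∎

**Lemma A.4.** *Suppose that Assumption 2.1 holds, the $X_t$ are tight, and $D$ is separated. With probability tending to one, for all $\theta$ and $h\in H_{TD}$,*
$$S(\theta,W)\ge\|\varepsilon\|^2+c\Delta-C\log^3T,\qquad\Delta=\|R\Phi\|^2+\|W\|_F^2+T\|\delta\|^2. \tag{A.5}$$

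**Proof.** Write $a_\theta/b=1-d$, where $d(z)=\sum_j\delta_jz^j/b(z)$. Then $d(0)=0$ and $\langle|d|^2\rangle\ge c\|\delta\|^2$. The Fourier coefficients $\gamma_k$ of $|1-d|^2$ satisfy $\gamma_0=1+\langle|d|^2\rangle$ and, for some $\eta<1$,
$$|\gamma_k|\le C(\|\delta\|+\|\delta\|^2)\eta^{|k|},\qquad k\ne0 .$$

Next, $g_W=1-2\operatorname{Re}\hat w+v$, where $v=T^{-1}\sum_t|\sum_sW_{ts}z^{s-t}|^2$ satisfies $0\le v\le1$ and $\langle v\rangle=\nu$. Since $|1-d|^2\ge\frac12-|d|^2$,
$$\langle|1-d|^2v\rangle\ge\tfrac12\langle|1-d|^2v\rangle\ge\tfrac14\nu-\tfrac12\langle|d|^2\rangle .$$
Consequently
$$Q(a_\theta,g_W)-1\ge\tfrac12\langle|d|^2\rangle+\tfrac14\nu-C\kappa\sqrt\nu\,(\|\delta\|+\|\delta\|^2),\qquad\kappa=\sup_h\sum_k\eta^{|k|}\frac{w_k}{\sqrt\nu}.$$

Because $w_k\le\sqrt\nu$ for all $k$, Lemma A.3 gives $\kappa\to_P0$. As $\nu\le1$, it follows that $Q-1\ge c(\nu+\|\delta\|^2)$ with probability tending to one. Also $\|R\Phi\|^2\le2\|R\mu(\theta)\|^2+CT\|\delta\|^2$. Hence (A.3) yields $E[S\mid\mathcal X]-T\sigma^2\ge c\Delta$.

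For large $T$, the right side of (A.4) is at most $C\ell(1+\sqrt\Delta+\Delta/\sqrt T)\le c\Delta/2+C\ell^2$. This proves (A.5). ∎

**Proof of Theorem 2.2.** All statements in this proof hold with probability tending to one. Put $r_T=\rho_T(D_*)+\log^3T$, which is $o_P(\lambda_T)$. Apply Lemma A.2 with $\theta=\beta$ and a bandwidth attaining $\rho_T(D_*)$. Since $Q(b,g_W)=1+\nu$,
$$\min_hRSS(A_*,D_*;h)\le\|\varepsilon\|^2+Cr_T .$$

If $A\not\supset A_*$, then $\|\delta\|\ge\min_{j\in A_*}|\beta_j|$. If $D\not\supset D_*$, then Assumption 2.3(i) applies. In either case (A.5) gives $RSS(A,D;h)\ge\|\varepsilon\|^2+cT$ for all $h$. Such a candidate loses to $(A_*,D_*)$, because the penalties are $o_P(T)$.

A candidate that strictly contains $(A_*,D_*)$ has $RSS\ge\|\varepsilon\|^2-C\log^3T$, and its penalty term is larger by at least $\lambda_T\sigma^2/5$. It also loses. Thus $(A_*,D_*)$ is selected, and its residual sum of squares is at most $\|\varepsilon\|^2+Cr_T$. The last assertion now follows from (A.5). ∎

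**Proof of Theorem 2.3.** We first show that, along any sequence of bandwidths,
$$Th\to\tau\in[0,\infty]\quad\Longrightarrow\quad\langle|g_W-g_\tau|\rangle\to0 . \tag{A.6}$$
The entry $W_{t,t+k}$ is proportional to $\exp\{-(k^2-1)/2(Th)^2\}$. If $\tau<\infty$, dominated convergence shows that the rows with $\sqrt T\le t\le T-\sqrt T$, indexed by $k$, converge uniformly in $\ell^1$ to $w^\tau$. The other rows contribute $O(T^{-1/2})$ to $g_W$. If $\tau=\infty$, then $\nu\le\max W_{ts}\le C/(Th)\to0$, and $\langle|g_W-1|\rangle\le2\sqrt\nu+\nu$. This proves (A.6). The same argument shows that $\tau\mapsto g_\tau$ is continuous in $L^1$ on $[0,\infty]$.

(i) By (A.2), the minimizing $\theta$ lie in a fixed compact set. Therefore $Q_A(\tau)$ is continuous on $[0,\infty]$, and the minimum of $Q(a_\theta,g_W)$ over $\theta$ supported in $A$ tends to $Q_A(\tau)$ whenever $Th\to\tau$. By compactness of $[\tau_0,\infty]$ and (2.2),
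$$\min_hT^{-1}RSS(A;h)\ge\sigma^2Q_A^*-o_P(1).$$

For the reverse inequality, fix a finite $\tau\ge\tau_0$ and a vector $\theta$, and take $h=\max(h_T,\tau/T)$. The entries $\mu_t=(a_\theta/b)(L)\phi(t/T)$ of $\mu(\theta)$ satisfy $|\mu_t-\mu_s|=O(|t-s|/T)$, and $\sum_sW_{ts}|s-t|$ is bounded. Hence $\|R\mu(\theta)\|^2=o(T)$. Using (2.2), (A.6) and the continuity of $Q_A$ at infinity, we conclude that
$$\min_hT^{-1}RSS(A;h)\to_P\sigma^2Q_A^*\qquad\text{for every }A. \tag{A.7}$$
The penalty is $o_P(T)$, and $Q^*_A$ is smallest at $A=A_p$. This proves the first assertion.

Suppose that $Q^*_{A_p}<1$, and let $\tau_T\to\infty$ with $\tau_T\le T$. Lemma A.4, applied to the range $[\tau_T/T,1]$, shows that all these bandwidths give $RSS/T\ge\sigma^2-o_P(1)$. Thus $P(T\hat h\ge\tau_T)\to0$ for every such sequence, which means that $T\hat h=O_P(1)$.

By Szegő's theorem and Proposition 2.1(i), $Q_{A_p}(\tau)\downarrow(1-\zeta(w^\tau))^2<1$ for each finite $\tau$. Taking infima over $\tau$ gives the stated limit, which we call $G_0$. If $\tau_0=0$, then $G_0=1/4$, since $\zeta(w^0)=1/2$.

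Finally, fix $k$, and let $\tau_1$ attain $Q^*_{A_k}$. If $\tau_1=\infty$, then $Q^*_{A_k}\ge1>G_0$. If $\tau_1<\infty$, then $|a/b|^2g_{\tau_1}$ is continuous, vanishes at $z=1$, and is not identically zero. Jensen's inequality is then strict, so that $Q^*_{A_k}>G(g_{\tau_1})\ge G_0$. In both cases $Q^*_{A_p}<Q^*_{A_k}$ for all large $p$, and (A.7) gives $P(\hat A\subset A_k)\to0$.

(ii) At $h=T^{-1/3}$ we have $\max W_{ts}\le C/(Th)$ and $\sum_sW_{ts}|s-t|\le CTh$. Hence $\rho_T\le C(Th^2+h^{-1})=O(T^{1/3})$. Condition (a) holds, and Theorem 2.2 applies with $\lambda_T=T^{1/2}$. ∎

**Proof of Theorem 2.4.** *Step 1: the full list of lags.* Take $h=h_T$, and condition on the spell boundaries. In any row, the total kernel weight of the other spells has expectation at most $\sqrt{2\pi}\,Th_T\to0$. Each other member of the same spell has kernel weight one. So the rows of $W$ approach, in mean $\ell^1$ distance, the averages over the other members of their spells.

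Under these limiting weights, a spell of length $N$ contributes to $Tg_W$ the amount
$$\Gamma_N(z)=\frac N{(N-1)^2}\sum_{k=1}^{N-1}(N-k)|1-z^k|^2 .$$
By the law of large numbers, $\langle|g_W-\bar g|\rangle\to_P0$, where $\bar g=(\Gamma_5+\Gamma_6)/11$.

Let $f=|1-z/2|^2/|1-z|^2$. Then $\langle\log f\rangle=0$ and $\langle f|1-z^k|^2\rangle=1+k/4$, so that
$$\langle f\,\Gamma_N\rangle=\frac{N^2(N+13)}{24(N-1)}\le0.95N\qquad\text{for }N=5,6 .$$
Jensen's inequality gives $G(\bar g)\le\langle f\bar g\rangle\le0.95$. By Szegő's theorem there is a polynomial $a_0$ with $a_0(0)=1$ and $\langle|a_0|^2\bar g\rangle<0.96$.

Put $p_0=\deg a_0+1$ and $a=ba_0$. The entries of $\mu$ are then $a_0(L)\phi(X_t)$, so $\|R\mu\|^2\le0.01\,T\sigma^2$ if $\alpha$ is small enough. By (2.2),
$$T^{-1}RSS(A_p;h_T)\le0.97\sigma^2+o_P(1). \tag{A.8}$$

*Step 2: the true lag alone.* For any $h$ and any scalar $\theta$,
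$$\langle|1-\theta z|^2g_W\rangle=(1+\theta^2)(1+\nu)-2\theta\gamma,\qquad\gamma=-(w_1+w_{-1})+\frac1T\sum_{t,s}W_{ts}W_{t,s+1}.$$
The last term of $\gamma$ lies in $[0,\nu]$. If the spell of $t$ lies wholly in the sample, then at least four entries of row $t$ equal the row maximum. In that case $W_{t,t\pm1}\le\frac12(\sum_sW_{ts}^2)^{1/2}$. There are at most ten other rows, so $|\gamma|\le\sqrt\nu+10/T$.

The minimum over $\theta$ is $1+\nu-\gamma^2/(1+\nu)\ge1-C/T$. Since $|b|^2\le1.01^2$, (2.2) gives
$$\min_hT^{-1}RSS(\{1\};h)\ge0.98\sigma^2-o_P(1).$$
Together with (A.8), this proves that $P(\hat A\subset\{1\})\to0$. The relation $T\hat h=O_P(1)$ follows from (A.8) and Lemma A.4, as in the proof of Theorem 2.3.

*Step 3: the assumptions of DGT.* All labels in this step refer to their paper. The vector consisting of $X_t$, the time remaining in the current spell, and $Y_t,\dots,Y_{t-p}$ is a Markov chain with a compact state space. We couple two copies started from arbitrary states.

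The remaining times form a finite irreducible aperiodic chain. The two regressor paths can therefore be made to agree after $n$ steps, except with probability at most $C\eta^n$ for some $\eta<1$. A further $n$ steps with common errors bring the responses within $C(0.01)^n$ of each other. As the errors are uniform, one more step makes the responses equal, except with probability at most $C(0.01)^n$. After $p$ further steps the states agree. The chain is thus uniformly ergodic, and hence geometrically $\alpha$-mixing. Since $e_t$ is independent of $\mathcal X$ and of past responses, A.1 holds.

The Gaussian kernel satisfies A.2. The density of $X_t$ is uniform, and each $E[Y_{t-j}\mid X_t=x]$, $j\ge0$, is a multiple of $\cos(2\pi x)$. This gives A.3. All variables are bounded, so A.4 holds after rescaling $Y$, which does not affect (2.1).

Let $U_t=(Y_{t-1},\dots,Y_{t-p})^\top$. The covariance matrix of $U_t-E[U_t\mid X_t]$ dominates that of $p$ consecutive values of $b(L)^{-1}e_t$, and so it is positive definite. This gives 2.1 and 2.2 with $A_*=D_*=\{1\}$ and, by the ergodic theorem, A.5. Assumption 2.3 is vacuous because $q=1$. ∎
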